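\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\textbf{A short proof of the optimal bound on Hein's\\ tree inference algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
This paper simplifies the proof, due to Gardiner, Andrew, Gan, Honorio and Umboh, that Hein's algorithm recovers a weighted tree with $n$ leaves and degree at most $k$ from $O(nk\log_k n)$ distances between leaves.
It replaces their analysis of extremal trees by one induction, which uses only the pigeonhole principle and the concavity of the logarithm.
The proof is self-contained and gives the explicit bound $2n+(k-2)\,n\log_{k-1}n$.
\end{abstract}

\section{Introduction}
Tree inference asks for a hidden weighted tree, such as a phylogeny, to be recovered from measurements of the distances between its leaves. Each measurement is a \emph{query}. For trees with $n$ leaves and degree at most $k$, the worst case needs $\Omega(nk\log_k n)$ queries~\cite{king}. Hein's algorithm~\cite{hein} was shown to meet this bound by Gardiner, Andrew, Gan, Honorio and Umboh~\cite[Theorem~3.7]{gardiner}. This paper gives a simpler proof of their theorem, for the same algorithm and for all $n$ and $k$.

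The main task is to bound a recursively defined quantity, the \emph{complexity} of a rooted tree, in terms of its number of leaves. The proof in~\cite{gardiner} does so by finding the smallest trees of each complexity. It quotes two structural lemmas from~\cite{hein}, reduces to trees whose degree is constant on each level, computes their size and complexity, sorts the levels, and determines the degrees by an exchange argument. All of these steps are replaced here by the single chain of inequalities~\eqref{eq:main}.

The closest earlier arguments concern other algorithms. Brodal et al.~\cite{brodal} use queries on triples of leaves, and Bastide and Groenland~\cite[Theorem~1.2]{bastide} use distance queries between arbitrary nodes of an unweighted tree. Both split the tree at a balanced separator and examine the pieces from largest to smallest, so that the cost of reaching the $i$th piece is paid for by an $i$-fold drop in size. That accounting is borrowed here, and~\eqref{eq:concave} is a variant of the inequality used in~\cite{bastide}. A randomized algorithm with the same order of queries in expectation is given in~\cite{devroye}.

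The accounting does not apply directly to Hein's algorithm, which examines subtrees in order of complexity. The $i$th subtree may then hold almost all of the leaves, as when it is a long caterpillar. The observation of this paper is that the induction need not follow the subtree that the algorithm enters. It can pass instead to the \emph{smallest of the first $i$ subtrees}, which is at least as complex and holds at most a $1/i$ fraction of the leaves. Neither separators nor extremal trees are then needed.

\section{Preliminaries}
\subsection{Problem definition}
Let $n\ge2$ and $k\ge3$. The hidden tree $T^*$ has $n$ labelled leaves, positive edge weights, degree at most $k$, and no node of degree~2. Each edge is viewed as a segment whose length is its weight, and $d$ denotes distance in $T^*$. A query returns $d(x,y)$ for two chosen leaves $x$ and $y$. The required output is $T^*$ with its weights.

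\subsection{Anchor calculations}
Suppose that the union $T$ of the paths between some of the leaves is known. The nodes of $T$ are its leaves and branch points, so $T$ also has degree at most $k$. Let $z$ be a further leaf of $T^*$, and let $a$ be the point of $T$ nearest to $z$. Every path from $z$ to a point of $T$ passes through $a$.

For leaves $x$ and $y$ of $T$, the \emph{anchor point} $p$ is the point of the $x$--$y$ path nearest to $z$, or equivalently to $a$. The three paths between $x$, $y$ and $z$ all pass through $p$, and so
\[
d(x,p)=\frac{d(x,y)+d(x,z)-d(y,z)}{2}.
\]
Since $d(x,y)$ can be read from $T$, the distances $d(x,z)$ and $d(y,z)$ determine $p$.

Now let $e$ be an edge of $T$ on the $x$--$y$ path. If $a$ is interior to $e$, then $p=a$. Otherwise $a$ is in one of the two components left by deleting the interior of $e$. Then $p$ is in the same component, since a route from $a$ can leave it only through an endpoint of $e$, which is already on the path. Thus $p$ either locates $a$ inside $e$ or shows which side of $e$ contains $a$. This is called \emph{testing $e$ with $x$ and $y$}.

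\subsection{Hein's query algorithm}\label{sec:algorithm}
The description here follows~\cite{gardiner}. One query gives the tree $T$ on the first two leaves. Each remaining leaf $z$ is inserted by finding $a$ and attaching there an edge of length $d(x,z)-d(x,a)$, where $x$ is any leaf already queried against $z$. No distance is queried twice.

To find $a$, an edge $uv$ of $T$ is chosen as the \emph{edge-root}. Deleting it leaves trees $T_u$ and $T_v$ rooted at $u$ and $v$. Write $T_r$ for the subtree rooted at a node $r$. The children $r_1,\dots,r_q$ of $r$ are ordered by non-increasing complexity of their subtrees, as defined in Section~\ref{sec:complexity}. Let $\ell(r)$ be the leaf reached from $r$ by always moving to the first child.

The algorithm spends two queries testing $uv$ with $\ell(u)$ and $\ell(v)$. If this does not locate $a$, then by symmetry suppose that $a\in T_v$. The algorithm sets $x=\ell(u)$ and calls $\textsc{Search}(v)$.
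\begin{quote}
$\textsc{Search}(r)$: For $i=1,\dots,q$, test the edge $rr_i$ with $x$ and $\ell(r_i)$. If $a$ is interior to that edge, return $a$. If $a\in T_{r_i}$, return $\textsc{Search}(r_i)$. If neither happens for any child, return $r$.
\end{quote}

In~\cite{gardiner}, the tests are said to be chosen to minimize the worst-case cost of an insertion. The order and the leaves specified above are the choices counted by Hein's recursion~\eqref{eq:complexity}, and a worst-case bound for them also holds for any minimizing choice.

\subsection{Complexity}\label{sec:complexity}
Hein's \emph{complexity} $f(R)$ of a rooted tree $R$ is $0$ if $R$ is a single node. Otherwise, list the child subtrees $R_1,\dots,R_q$ so that $f(R_1)\ge\dots\ge f(R_q)$, and set
\begin{equation}\label{eq:complexity}
f(R)=\max_{1\le i\le q}\bigl(f(R_i)+i-1\bigr).
\end{equation}
This is also the generalized Strahler number of Auber et al.~\cite{auber}, in the normalization of~\cite[Section~5]{brandenberger}. Hein's edge-root minimizes $\max\{f(T_u),f(T_v)\}$, but the proof below works for every edge-root.

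\section{Upper bound on the query algorithm}
This section bounds the cost of a search by the complexity, and then the complexity by a logarithm of the number of leaves.

\subsection{Existing results}
The first step is due to Hein~\cite{hein} and is used without proof in~\cite{gardiner}. It is proved here for completeness.

\begin{lemma}\label{lem:search}
Let $r$ be a node of $T_v$ with $a\in T_r$, and suppose that $d(x,z)$ and $d(\ell(r),z)$ are known. Then $\textnormal{\textsc{Search}}(r)$ returns $a$ after at most $f(T_r)$ further queries.
\end{lemma}
\begin{proof}
Use induction on the height of $T_r$. If $r$ is a leaf, then $T_r=\{r\}$ and no query is made. Otherwise, let $rr_i$ be the last edge tested in the loop at $r$. Since $\ell(r_1)=\ell(r)$, the $i$ tests cost at most $i-1$ queries.

If the last test shows that $a\in T_{r_i}$, then $d(\ell(r_i),z)$ is now known, and by induction $a$ is returned after at most $f(T_{r_i})$ more queries. If not, then either $a$ has been located inside $rr_i$, or every point of $T_r$ except $r$ has been excluded; in both cases $a$ is returned at once. By~\eqref{eq:complexity}, the total is at most $f(T_{r_i})+i-1\le f(T_r)$.
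\end{proof}

\subsection{A direct bound for trees of bounded degree}
The next theorem is the central step. For $b=2$ it is the classical bound on the Strahler number of a binary tree (see~\cite{esparza}), and the proof extends the usual induction for that case.

\begin{theorem}\label{thm:complexity}
Let $b\ge2$. If a rooted tree $R$ has $m$ leaves and no node has more than $b$ children, then
\[
f(R)\le(b-1)\log_b m.
\]
\end{theorem}
\begin{proof}
The function $\varphi(t)=(b-1)\log_b t$ is increasing and concave, and it equals $t-1$ at $t=1$ and at $t=b$. Hence
\begin{equation}\label{eq:concave}
i-1\le\varphi(i)\qquad\text{for }1\le i\le b.
\end{equation}
Use induction on the height of $R$. A single node has complexity $0=\varphi(1)$. Otherwise, let $i$ attain the maximum in~\eqref{eq:complexity}. One of the disjoint subtrees $R_1,\dots,R_i$, say $R_j$, has at most $m/i$ leaves. The ordering of the subtrees, the induction hypothesis and~\eqref{eq:concave} give
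\begin{equation}\label{eq:main}
f(R)=f(R_i)+i-1\;\le\; f(R_j)+i-1\;\le\;\varphi(m/i)+\varphi(i)=\varphi(m),
\end{equation}
as required.
\end{proof}

Equality holds for the complete $b$-ary tree of height $h$, which has $b^h$ leaves and complexity $(b-1)h$. With $b=k-1$, the theorem removes the additive term from the bound $(k-2)\log_{k-1}m+k-2$ derived in the proof of~\cite[Theorem~3.6]{gardiner}.

Summing over the insertions now gives the main result.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $k\ge3$, Hein's algorithm recovers a tree with $n$ leaves and degree at most $k$ using at most
\[
2n+(k-2)\,n\log_{k-1}n\;\le\;4nk\log_k n
\]
queries.
\end{theorem}
\begin{proof}
At every insertion, $T_u$ and $T_v$ each have at most $n$ leaves. Each of their nodes has at most $k-1$ children, since one of its edges in $T$ leads to its parent or is the edge-root. Testing the edge-root costs two queries and supplies the two distances required by Lemma~\ref{lem:search}. By that lemma and Theorem~\ref{thm:complexity} with $b=k-1$, the leaf is inserted correctly after at most $2+(k-2)\log_{k-1}n$ queries. There are $n-2$ insertions and one initial query, which gives the first bound.

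For the second, $k\le(k-1)^2$ gives $\log_{k-1}n\le2\log_k n$, and $k\le n^k$ gives $1\le k\log_k n$.
\end{proof}

\section{Conclusion}
This paper has derived the $O(nk\log_k n)$ bound for Hein's algorithm directly from the recursion that defines complexity. The argument covers every insertion order, every edge-root and every way of breaking ties, and its constant does not depend on $k$. The further results of~\cite{gardiner}, on unbalanced trees and on the algorithm of~\cite{brodal}, are separate from this bound and have not been revisited.

\end{document}
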